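\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\states}{\mathsf{S}}
\newcommand{\edges}{\mathsf{E}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\obj}{\mathsf{Obj}}
\newcommand{\prof}{\overline{\sigma}}
\newcommand{\out}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof That Careful Cooperative Rational Synthesis\\
With Two Unbounded Resources Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In careful cooperative rational synthesis, agents take turns on a finite graph and draw on
common resources. One looks for a strategy profile that meets a global specification without
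depleting any resource, and from which no agent can profitably deviate without depleting one.

Condurache, Dima, Jitaru, Oualhadj and Troquard proved that the problem is undecidable when
storage is unbounded, already for two players, two resources and reachability objectives.
We give a shorter proof of their theorem. The arena is the control graph of a deterministic
two-counter machine, with one state added per test and one additional sink.
The only result we import is Minsky's theorem on the halting problem.
\end{abstract}

\section{Introduction}

Agents that share a battery or a stock of material constrain one another: whether an agent
can abandon a joint plan depends on how much the plan has left in store.
Rational synthesis~\cite{FKL10} asks for a joint plan that meets a specification and that no
agent wishes to abandon. Its careful variant~\cite{CDOT21} adds a common resource, and counts
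a deviation only if it keeps the resource nonnegative. With one resource and parity
objectives, the problem is decidable in polynomial space~\cite{CDOT21}.

\medskip
Condurache, Dima, Jitaru, Oualhadj and Troquard~\cite[Theorem~5]{CDJOT22} showed that a second
resource makes the problem undecidable, even for two players with reachability objectives.
This is the theorem that we prove again here. It holds because the stability of a plan can
depend on a resource being \emph{empty}.

\begin{example}
The game of Figure~\ref{fig:example} has one resource, initially $0$. Player~$1$ controls the
circles and Player~$2$ the squares. The system and Player~$1$ want to reach $t$, while
Player~$2$ wants to reach $W$.

If the game starts in $b$, the play $b\,z\,t^\omega$ is the outcome of a solution: in $z$ the
resource is $0$, so Player~$2$ cannot afford the edge to $W$. If the game starts in $a$, every
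play that reaches $t$ crosses $z$ with the resource at $1$. Player~$2$ can then afford to
leave, and there is no solution.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  one/.style={draw,circle,minimum size=8mm},
  two/.style={draw,rectangle,minimum size=8mm}]
  \node[one] (a) at (0,0) {$a$};
  \node[one] (b) at (2.3,0) {$b$};
  \node[two] (z) at (4.6,0) {$z$};
  \node[one] (t) at (6.9,0) {$t$};
  \node[two] (w) at (4.6,-1.6) {$W$};
  \draw[->] (a) to[bend left=20] node[above] {$+1$} (b);
  \draw[->] (b) to[bend left=20] node[below] {$-1$} (a);
  \draw[->] (b) to node[above] {$0$} (z);
  \draw[->] (z) to node[above] {$0$} (t);
  \draw[->] (z) to node[right] {$-1$} (w);
  \path[->] (t) edge[loop right] node {$0$} (t);
  \path[->] (w) edge[loop right] node {$0$} (w);
\end{tikzpicture}
\caption{A solution can cross $z$ only when the resource is empty.\label{fig:example}}
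\end{figure}

The proof in~\cite{CDJOT22}, the only one we know of, has two stages. It passes from Minsky
machines to nondeterministic counter automata with interval guards, in a lemma stated without
proof. It then encodes these automata as games, using four variants of a transition gadget and
a fifth gadget which checks that both counters end at zero. Lower guards are enforced by
subtracting the bound and adding it back, and upper guards by deviations of Player~$2$.

In Section~\ref{sec:undecidability} we encode the machine itself, and the state $z$ of the
example is the only gadget. The intermediate automata, the arithmetic on guards, the case
distinction and the final check all disappear. Moreover, as the machine is deterministic,
only one play is a candidate for the outcome of a solution, and the verification is reduced to
examining that play.

\medskip
The zero test itself is not new. The roles of the two players are those of~\cite{CDJOT22},
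and $z$ is their upper-guard check for the bound $0$. Letting an opponent expose a false claim
that a counter is zero is a standard device in zero-sum games on vector addition systems; see
Abdulla, Bouajjani and d'Orso~\cite{ABO08}, and Br\'azdil, Jan\v{c}ar and
Ku\v{c}era~\cite{BJK10}. Related reductions are used by Bulling and Nguyen~\cite{BN15} for a
logic of shared resources, and by Brice, Raskin and van den Bogaard~\cite{BRB23} for Nash
equilibria with private energy levels, with two players per counter. We use none of these
results. Our contribution is to show that this one device gives the whole undecidability
theorem of~\cite{CDJOT22}. That paper also has a separate decidability result for bounded
storage, which we do not revisit.

\section{Games on finite graphs}

We recall the part of the model of~\cite{CDJOT22} that the theorem concerns.

\subsection{Arenas, strategies and objectives}

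\paragraph{Arenas}
An \emph{arena} with $n$ players and $d$ resources consists of a finite set of states
$\states = \states_1 \uplus \dots \uplus \states_n$, an initial state, a set of edges
$\edges \subseteq \states \times \states$ giving each state a successor, and a \emph{cost} in
$\mathbb{Z}^d$ for each edge. Player~$i$ controls the states in $\states_i$. A \emph{sink} is a
state whose only successor is itself.

\paragraph{Plays and strategies}
A \emph{play} is an infinite path from the initial state, and a \emph{history} is a nonempty
finite prefix of a play. A \emph{strategy} $\sigma_i$ of Player~$i$ chooses, for each history
ending in a state of $\states_i$, a successor of that state. A \emph{profile}
$\prof = (\sigma_1,\dots,\sigma_n)$ determines a play $\out{\prof}$, its \emph{outcome}.
We write $\out{\prof_{-i},\sigma'_i}$ for the outcome when $\sigma_i$ is replaced
by~$\sigma'_i$.

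\paragraph{Objectives and resources}
An \emph{objective} is a set of plays. We only need the \emph{reachability objective}
$\Diamond s$, the set of plays that visit the state $s$. The \emph{level} of the resources
after a history is the sum of the costs of its edges; in particular it starts at $0$. A play is
\emph{careful} if every resource has nonnegative level after each of its histories. (The set of
careful plays is called $\mathsf{MultiEnergy}$ in~\cite{CDJOT22}.)

\subsection{Careful cooperative rational synthesis}

The input is an arena, objectives $\obj_1,\dots,\obj_n$ for the players, and a global objective
$\obj$. The question is whether there is a \emph{solution}, that is, a profile $\prof$ such
that:
\begin{itemize}
\item[(S1)] $\out{\prof}$ is careful and belongs to $\obj$;
\item[(S2)] for every player $i$ with $\out{\prof} \notin \obj_i$, there is no strategy
$\sigma'_i$ for which $\out{\prof_{-i},\sigma'_i}$ is careful and belongs to $\obj_i$.
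\end{itemize}

\section{Undecidability}
\label{sec:undecidability}

We state the halting problem for two-counter machines, and reduce it to the synthesis problem.

\subsection{Two-counter machines}

A \emph{two-counter machine} $M$ has counters $c_1,c_2$ ranging over $\mathbb{N}$ and a finite
set $L$ of locations, among them an initial location $l_0$ and a halting location $t$. Each
location $l \neq t$ carries exactly one instruction, of one of two forms, where $j \in \{1,2\}$
and $l',l'' \in L$:
\begin{itemize}
\item \emph{increment}: add $1$ to $c_j$ and go to $l'$;
\item \emph{test}: if $c_j > 0$, subtract $1$ from $c_j$ and go to $l'$; otherwise go to $l''$.
\end{itemize}
Thus $M$ has a unique maximal run from $l_0$ with $c_1 = c_2 = 0$. We say that $M$ \emph{halts}
if this run reaches~$t$. Starting from zero is no restriction, as an input can be loaded by
increments.

\begin{theorem}[{Minsky~\cite[Chapter~14]{Minsky}}]\label{thm:minsky}
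It is undecidable whether a given two-counter machine halts.
\end{theorem}

\subsection{Undecidability with two players and two resources}

\paragraph{Construction}
From $M$ we build a game $\game_M$ with initial state $l_0$. Player~$1$ controls the locations
of $M$. Player~$2$ controls a new state $W$, and a new state $z_l$ for each location $l$ that
carries a test. The states $t$ and $W$ are sinks, with loops of cost $0$. Writing $e_1 = (1,0)$
and $e_2 = (0,1)$, the remaining edges and their costs are:
\begin{align*}
  \text{for an increment at } l: \quad
    & l \xrightarrow{\;e_j\;} l'; \\
  \text{for a test at } l: \quad
    & l \xrightarrow{\;-e_j\;} l', \qquad
      l \xrightarrow{\;0\;} z_l \xrightarrow{\;0\;} l'', \qquad
      z_l \xrightarrow{\;-e_j\;} W.
\end{align*}
In the second case we call resource $j$ the \emph{tested resource} of $l$ and of $z_l$. The
objectives are
\[
  \obj = \obj_1 = \Diamond t, \qquad \obj_2 = \Diamond W.
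\]

\paragraph{The faithful play}
Call a play \emph{faithful} if it is careful, avoids $W$, and visits a state $z_l$ only when
the tested resource has level $0$.

Let $\pi_M$ be the play that lists the locations of the run of $M$, with $z_l$ inserted each
time the test at $l$ finds its counter at zero, and with $t$ repeated forever if it is reached.
The costs along $\pi_M$ are the updates of the counters, so the levels are the values of the
counters, and $\pi_M$ is faithful.

No other play is faithful, because faithfulness forces every move. At a test $l$, the play must
go to $z_l$ if the tested resource is $0$, since it is careful, and to $l'$ otherwise, since
$z_l$ is then forbidden. At $z_l$ it must go to $l''$, since it avoids $W$. All other states
have a single successor.

\begin{proposition}\label{prop:reduction}
The machine $M$ halts iff the careful cooperative rational synthesis problem has a solution
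in $\game_M$.
\end{proposition}

\begin{proof}
\textbf{Left to right.} Suppose that $M$ halts. Let $\prof$ be a profile that follows $\pi_M$
on the histories of $\pi_M$, and is arbitrary elsewhere. Its outcome $\pi_M$ is careful and
visits $t$, which gives (S1), and (S2) for Player~$1$. If Player~$2$ alone changes his strategy
and reaches $W$, then the new outcome first leaves $\pi_M$ at a state that he controls, hence by
an edge $z_l \to W$. As $\pi_M$ is faithful, this edge takes the tested resource from $0$
to~$-1$. So (S2) holds for Player~$2$ as well.

\smallskip\noindent
\textbf{Right to left.} Let $\pi$ be the outcome of a solution. By (S1), $\pi$ is careful and
visits $t$. Since $t$ and $W$ are sinks, $\pi$ avoids $W$, so $\pi \notin \obj_2$. Suppose that
a history $h$ of $\pi$ ends in some $z_l$ with the tested resource at level at least $1$. By
changing his choice at $h$ alone, Player~$2$ obtains the outcome $h\,W^\omega$, which is careful
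and belongs to $\obj_2$. This contradicts (S2). Hence $\pi$ is faithful, and so $\pi = \pi_M$.
Thus $\pi_M$ visits $t$, and $M$ halts.
\end{proof}

Since $\game_M$ is computable from $M$, Theorem~\ref{thm:minsky} and
Proposition~\ref{prop:reduction} give the result of~\cite{CDJOT22}.

\begin{theorem}
Careful cooperative rational synthesis is undecidable for games with two players, two unbounded
resources and reachability objectives. This holds even if every cost lies in
$\{0, \pm e_1, \pm e_2\}$, each objective is to reach a single sink, and $\obj = \obj_1$.
\end{theorem}

\section{Conclusion}

The two conditions that define a solution enforce the two branches of a Minsky test.
Carefulness of the outcome rules out the decrement when the counter is zero, and the absence of
careful profitable deviations rules out the zero branch when the counter is positive. With two
unbounded common resources, these two facts suffice for undecidability.

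\begin{thebibliography}{9}

\bibitem{ABO08}
P.~A. Abdulla, A.~Bouajjani and J.~d'Orso (2008):
\emph{Monotonic and Downward Closed Games}.
Journal of Logic and Computation 18(1).
Preliminary version: \emph{Deciding Monotonic Games}, CSL 2003.

\bibitem{BJK10}
T.~Br\'azdil, P.~Jan\v{c}ar and A.~Ku\v{c}era (2010):
\emph{Reachability Games on Extended Vector Addition Systems with States}.
In: ICALP 2010. arXiv:1002.2557.

\bibitem{BRB23}
L.~Brice, J.-F. Raskin and M.~van den Bogaard (2023):
\emph{Rational Verification and Checking for Nash and Subgame-perfect Equilibria in Graph
Games}. arXiv:2301.12913.

\bibitem{BN15}
N.~Bulling and H.~N. Nguyen (2015):
\emph{Model Checking Resource Bounded Systems with Shared Resources via Alternating B\"uchi
Pushdown Systems}. arXiv:1508.02326. Short version in PRIMA 2015.

\bibitem{CDJOT22}
R.~Condurache, C.~Dima, M.~Jitaru, Y.~Oualhadj and N.~Troquard (2022):
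\emph{Careful Autonomous Agents in Environments With Multiple Common Resources}.
In: AREA 2022, EPTCS 362. arXiv:2207.09707.

\bibitem{CDOT21}
R.~Condurache, C.~Dima, Y.~Oualhadj and N.~Troquard (2021):
\emph{Rational Synthesis in the Commons with Careless and Careful Agents}.
In: AAMAS 2021.

\bibitem{FKL10}
D.~Fisman, O.~Kupferman and Y.~Lustig (2010):
\emph{Rational Synthesis}. In: TACAS 2010.

\bibitem{Minsky}
M.~L. Minsky (1967):
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\end{thebibliography}
\end{document}
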